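# A Sharp Logarithmic Penalty for Domain Transformed Detection with Partially Known Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the detection scheme of Ermis and Saligrama, each sensor transforms its observation into a $p$ value and the network applies the Benjamini–Hochberg (BH) procedure. If the distribution under the positive hypothesis is known, one transformation is best at every object density. We determine how much of this optimality survives when that distribution is only known to lie in a class. We assume independent sensors, a known null distribution and absolutely continuous alternatives, and we measure worst-case power in the limit of large networks.

A fixed transformation, run at false discovery rate (FDR) level $(1+\delta)\gamma$ with $\gamma\le 1/4$, is compared with one that is tuned to the true density and run at level $\gamma$. In the worst case over classes and densities, the best fixed transformation loses a factor
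$$\sigma\log(1/\delta)+O(\log\log(1/\delta)),\qquad \sigma=\max_{x>0}\frac{(1-e^{-x})^2}{x}=0.407\ldots,$$
in power as $\delta\to0$. At equal levels no constant fraction of the tuned power can be guaranteed, even if all marginal distributions are known. We then give a procedure that uses non-nested tests in place of $p$ values. It controls the FDR at level $\gamma$ for every network size, and asymptotically attains the tuned power at all densities except at most one.

## 1 Introduction

A sensor network that searches for localized objects does not know how many of its sensors are near one. The BH procedure [1] suits this problem because its threshold adjusts to the unknown object density. Ermis and Saligrama [5] proposed to precede it with a *domain transformation*, in which each sensor converts a possibly multi-dimensional observation into a $p$ value through the level sets of the likelihood ratio. With known distributions, this transformation is optimal for BH at all densities simultaneously [6], because Neyman–Pearson regions are nested. Both papers also consider distributions that are only partially known, and treat them as perturbations of a nominal model.

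In this paper we ask how well *any* transformation can perform under partial knowledge. For some uncertainty classes nothing is lost. Huber and Strassen [10] showed that classes generated by 2-alternating capacities have a least favorable pair, whose likelihood ratio is maximin at every level; see [7] for a survey. For general classes the maximin tests at different levels need not be nested, so no single $p$ value represents them all. Zhang, Ramdas and Wang [16] characterize, for polytopes of distributions, when a $p$ value with nontrivial power exists. Roquain and Verzelen [15] determine when an FDR oracle can be imitated if the null distribution is unknown. We know of no earlier bound on what BH loses by committing to one $p$ value before the density is known.

One might expect the loss to be a constant. Indeed, unions of maximin tests at dyadic levels give a $p$ value that matches every maximin test at four times its level. We show that this expectation fails when the FDR level is to be kept nearly unchanged.

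- **Lower bound.** There are $d$-dimensional models with known marginals in which every transformation, at some density, loses a factor $0.51d-O(\log d)$ in power at equal FDR levels. If the level is relaxed by a factor $1+\delta$, a loss of $\sigma\log(1/\delta)-O(\log\log(1/\delta))$ can still be forced.
- **Matching transformation.** For every class we construct a transformation that attains this bound, including the constant $\sigma$.
- **Removing the loss.** A randomized variant of BH accepts non-nested tests, has finite-sample FDR control, and asymptotically matches the tuned transformation at all densities except at most one.

The lower bound concerns transformations fixed before the data are seen. It does not apply to scores learned from the whole network, as in [13]. Its examples lie close to the critical regime of BH studied by Chi [2].

Section 2 describes the model and states the main theorem. Section 3 gives the lower bound and the matching transformation. Section 4 presents the procedure for non-nested tests. The longer proofs are in the appendix.

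## 2 Setup

### 2.1 Mathematical Modeling

There are $m$ sensors with independent observations $Y_s\in[0,1]^d$. As in [5], the known null distribution $G_0$ is normalized to be uniform on the cube:
$$H^s=H_0:\ Y_s\sim G_0,\qquad\qquad H^s=H_1:\ Y_s\sim G_{1s}\in\mathcal G_1 .$$
Here $\mathcal G_1$ is a known nonempty class of distributions with densities. The $G_{1s}$ are unknown and may differ between sensors. There are $m_1=\lceil\pi m\rceil$ positive sensors and $m_0=m-m_1$ null sensors. We call $\pi\in(0,1)$ the *object density*.

**Tests:** A test is a measurable function $\phi$ with values in $[0,1]$, and it *fires* with probability $\phi(Y_s)$. Its *level* is $E_{G_0}\phi$ and its *power* is $\inf_{G\in\mathcal G_1}E_G\phi$. For $b\in[0,1]$, let $a(b)$ be the smallest level of a test with power at least $b$.

By weak compactness of the set of tests [12, Appendix A.5], this minimum is attained and $a$ is lower semicontinuous. Mixing tests shows that $a$ is convex, and hence it is continuous. Also $a(0)=0$, and $0<a(b)\le b$ for $b>0$.

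**Transformations:** A transformation $\mathcal T$ is a function of the observation and of private randomness that is uniform on $[0,1]$ under $G_0$. All sensors use the same $\mathcal T$, which does not depend on $m$. We write $F_G(t)=\Pr_G\{\mathcal T\le t\}$. This function is continuous whenever $G$ has a density.

Exact uniformity is no restriction. A statistic $Z$ with null distribution function $H$ can be replaced by $H(Z-)+U\,(H(Z)-H(Z-))$, where $U$ is an independent uniform variable. This preserves order. If $H(t)\le t$ for all $t\geq 0$, it does not increase $Z$.

### 2.2 Formulation and Objective

Let $V$ and $S$ be the numbers of null and positive sensors that declare $H_1$. Put $R=V+S$ and $FDR=E\{V/R\}$, with $0/0=0$. The BH procedure at level $\gamma$ finds the largest $k$ such that at least $k$ of the $p$ values are at most $\gamma k/m$, and declares those sensors. In our model it has $FDR\le\gamma$ with every transformation [1].

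For BH at level $\gamma$ applied to $\mathcal T$, define
$$\Pi(\mathcal T,\pi,\gamma)=\liminf_{m\to\infty}\ \inf_{G_{1s}\in\mathcal G_1}\frac{E\{S\}}{m_1},\qquad \Pi^*(\pi,\gamma)=\sup_{\mathcal T}\Pi(\mathcal T,\pi,\gamma).$$
Thus $\Pi^*$ is the power available to a designer who is told the object density. The penalty for not being told is
$$\Lambda(\gamma,\delta)=\sup_{d,\,\mathcal G_1}\ \inf_{\mathcal T}\ \sup_{\pi}\ \frac{\Pi^*(\pi,\gamma)}{\Pi(\mathcal T,\pi,(1+\delta)\gamma)} .$$

**Theorem 2.1** *There is an absolute constant $C$ such that, for $0<\gamma\le1/4$ and $0<\delta\le 1/100$,*
$$\big|\Lambda(\gamma,\delta)-\sigma\log(1/\delta)\big|\le C\log\log(1/\delta).$$
*Moreover $\Lambda(\gamma,0)=\infty$.*

Logarithms are natural unless a base is shown. The maximizer $x_*$ in the definition of $\sigma$ is the positive solution of $e^x=1+2x$. We put
$$r=e^{x_*}\in(3,4),\qquad M=\sum_{u\ge0}(1+u)r^{-u}=(1-1/r)^{-2}<9/4,$$
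so that $1/M=\sigma\log r=0.511\ldots$.

## 3 FDR Control and Domain Transformation

### 3.1 Power in Large Networks

Define
$$\kappa(\pi,\gamma)=\frac{1/\gamma-(1-\pi)}{\pi},\qquad \tilde\kappa(\pi,\gamma)=\frac{(1-\pi)(1-\gamma)}{\pi\gamma}\le\kappa(\pi,\gamma),$$
$$\Psi(F,\kappa)=\max\{F(t):t\in[0,1],\ F(t)\ge\kappa t\}.$$
A *threshold strategy* declares the sensors whose $p$ values are at most a random threshold $\tau$. We allow $\tau$ to depend on all the data and on the true model. The following lemma is a version of the crossing analysis of Genovese and Wasserman [9].

**Lemma 3.1** *Fix $\mathcal T,\pi,\gamma$ and write $\kappa=\kappa(\pi,\gamma)$.*

**a)** *If $p=\inf_{G\in\mathcal G_1}F_G(t)>\kappa t$ for some $t$, then $\Pi(\mathcal T,\pi,\gamma)\ge p$.*

**b)** *If all positive sensors have the same absolutely continuous law $G$, then BH at level $\gamma$ has $\limsup E\{S\}/m_1\le\Psi(F_G,\kappa)$. Consequently $\Pi(\mathcal T,\pi,\gamma)\le\Psi(F_G,\kappa)$ for every $G$ in the convex hull of $\mathcal G_1$.*

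**c)** *In the same situation, every threshold strategy with $V/R\le\gamma+o_P(1)$ has $\limsup E\{S\}/m_1\le\Psi(F_G,\tilde\kappa(\pi,\gamma))$.*

**Lemma 3.2** *Let $b^*(\kappa)=\max\{b\in[0,1]:a(b)\le b/\kappa\}$. Then $\Pi^*(\pi,\gamma)\le b^*(\kappa(\pi,\gamma))$.*

Both proofs are in the appendix.

### 3.2 A Model in Which Every Transformation Loses

**Example:** Each sensor has $d$ modalities. Under $H_1$, coordinate $i$ is uniform on $[0,a_i]$ with probability $b_i>a_i$, and uniform on $(a_i,1]$ otherwise. The dependence between modalities is unknown, so $\mathcal G_1$ consists of all distributions with densities that have these marginals. We let the $b_i$ grow geometrically and the ratios $b_i/a_i$ decrease very slowly. As objects become more frequent, a designer who knows $\pi$ can move from one modality to the next.

A $p$ value cannot abandon the earlier modalities, because its rejection regions are nested. Their false alarms are harmless when the modalities fire on disjoint events, since they then bring detections in the right proportion. If the modalities sometimes fire together, some of these detections are duplicates. A very small overlap is then enough to violate the FDR constraint. ∎

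**Theorem 3.3** *Let $n\ge2$, $\gamma\le1/4$ and $0\le\delta\le r^{-n}/(512n^4)$. Put*
$$\gamma'=(1+\delta)\gamma,\qquad d=n+\lceil\log n\rceil+2,\qquad c_n=\frac{(1+1/n)(M+6/n)}{n}.$$
*There is a $d$-dimensional model of the above form such that, for every transformation $\mathcal T$, there are $\pi$, $b>0$ and $G\in\mathcal G_1$ with the following properties.*

**a)** *$\Pi^*(\pi,\gamma)\ge b$ and $a(b)<b/\kappa(\pi,\gamma)$.*

**b)** *If all positive sensors have law $G$, then BH at level $\gamma'$ applied to $\mathcal T$ has $\limsup E\{S\}/m_1<c_nb$. So does every threshold strategy on $\mathcal T$ with $V/R\le\gamma'+o_P(1)$.*

Proof: See appendix. ∎

**Remark:** By part b), choosing the threshold with knowledge of $\pi$ and $G$ does not repair the loss. The theorem does not cover threshold strategies that control $V/R$ only in expectation, which can gain power by randomizing between thresholds [14]. The loss is a ratio, and the tuned power at the offending density may be small.

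### 3.3 A Transformation That Attains the Bound

The idea is to acquire detections in increasing order of their marginal cost in false alarms. Each increment is taken from a test whose *average* cost does not exceed the current *marginal* cost. Such a test has high power, so it needs to be run only with small probability. Tests at nearby scales can then be run on mutually exclusive events, which rules out duplicate detections among them.

Fix $0<\delta\le1$ and $0<\eta\le1/2$. Put
$$\rho=\delta/3,\qquad 1/c=\sigma\log(1/\rho)+\log(2/\eta)+3 .$$

1. For $b\in(0,1)$, let $h(b)$ be the right derivative of $a$ at $b$, rounded up to an integer power of $1+\rho$. Put $\tilde a(b)=\int_0^bh$. Then $h$ is positive and nondecreasing, and $a\le\tilde a\le(1+\rho)a$.

2. Define
$$\Phi(\mu)=\int_0^1(\mu-h(u))_+\,du,\qquad v(\lambda)=\inf_{\mu>\lambda}\frac{\Phi(\mu)}{\mu-\lambda}.$$
For each of the countably many values $\lambda$ of $h$, fix a test $\psi_\lambda$ with power at least $v(\lambda)$ and level at most $\lambda v(\lambda)$.

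3. Let $W(b)=c\int_b^1du/v(h(u))$. The sensor draws $U$ uniformly from $(0,1)$ and forms the set
$$\mathcal B=\{b\in(0,1):W(b)-U\in\{0,1,2,\dots\}\}.$$

4. The sensor runs $\psi_{h(b)}$ for each $b\in\mathcal B$. It sets $Z=c\,\tilde a(\inf\{b\in\mathcal B:\psi_{h(b)}\text{ fires}\})$, or $Z=1$ if no test fires. The transformation $\mathcal T$ is the uniform version of $Z$ described in Section 2.1.

The random offset in step 3 is a device familiar from randomized online bidding [3].

We check that the tests in step 2 exist. Since $\Phi(\mu)\ge(\mu-\lambda)\,|\{h\le\lambda\}|$ for $\mu>\lambda$, and $\Phi(\mu)/\mu\to1$,
$$|\{h\le\lambda\}|\le v(\lambda)\le1,\qquad\text{and in particular}\qquad v(h(b))\ge b. \tag{1}$$
Write $v=v(\lambda)$. Convex duality gives $\tilde a(v)=\sup_\mu\{\mu v-\Phi(\mu)\}$. The expression in braces is at most $\lambda v$. For $\mu>\lambda$ this follows from the definition of $v$, and for $\mu\le\lambda$ it follows from $\Phi\ge0$. Hence $a(v)\le\lambda v$, as required.

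**Theorem 3.4** *For every class $\mathcal G_1$, every $\pi$, and every $\gamma$ with $(1+\delta)\gamma<1$, this transformation satisfies*
$$\Pi(\mathcal T,\pi,(1+\delta)\gamma)\ge(1-\eta)^2c\;\Pi^*(\pi,\gamma).$$

The constant $\sigma$ enters through the next inequality. Its left side is a total sensitivity, in the sense of [11], of a family of ramp functions.

**Lemma 3.5** *Let $\lambda_1<\dots<\lambda_N$, let $A,B>0$, and let $\nu_1,\dots,\nu_N\ge0$. For $\mu\ge\lambda_1$ put*
$$Q(\mu)=A+B(\mu-\lambda_1)+\sum_{i=1}^N\nu_i(\mu-\lambda_i)_+ .$$
*Then*
$$\sum_{i=1}^N\ \sup_{\mu>\lambda_i}\frac{\nu_i(\mu-\lambda_i)}{Q(\mu)}\le2+\frac\sigma2\left(\log\frac{Q(\lambda_N)}{A}+\log\frac{B+\sum_i\nu_i}{B}\right).$$

It implies that $\mathcal B$ almost surely has at most one point in each of the following long intervals.

**Lemma 3.6** *For $x\in(0,1)$ let*
$$D(x)=1-\frac{\tilde a(x)}{x\,h(x)}\in[0,1),\qquad \theta(x)=\max\{\rho,D(x)\}.$$
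*Then $W(\eta\,\theta(x)\,x)-W(x)\le1$.*

Both lemmas are proved in the appendix.

**Proof of Theorem 3.4:** The random set $\mathcal B$ has intensity $c\,du/v(h(u))$, is independent of the observation, and can accumulate only at $0$. For $x\in(0,1)$, the event $\{Z\le c\tilde a(x)\}$ therefore occurs exactly when the test at some point of $\mathcal B\cap(0,x]$ fires. By the union bound,
$$\Pr\nolimits_{G_0}\{Z\le c\tilde a(x)\}\le\int_0^xh(u)\,v(h(u))\,\frac{c\,du}{v(h(u))}=c\tilde a(x).$$
Since $c\tilde a(1)<1$ and $Z$ takes no value in $[c\tilde a(1),1)$, we get $\Pr_{G_0}\{Z\le t\}\le t$ for all $t\ge0$. Hence $\mathcal T\le Z$.

Let $b=b^*(\kappa(\pi,\gamma))$. By Lemma 3.2 we may assume $b>0$. Put $x=(1-\eta)b$, $D=D(x)$, $\theta=\theta(x)$ and $t=c\tilde a(x)$. By Lemma 3.6, the interval $[\eta\theta x,x]$ almost surely contains at most one point of $\mathcal B$. The detection probabilities of its tests therefore add, and for every $G\in\mathcal G_1$,
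$$F_G(t)\ge\int_{\eta\theta x}^xv(h(u))\,\frac{c\,du}{v(h(u))}=c\,x(1-\eta\theta)=:p .$$
Note that $p\ge(1-\eta)^2cb$.

It remains to check the slope condition. Write $\ell=\tilde a(x)/x$, so that $t/p=\ell/(1-\eta\theta)$ and $h(x)=\ell/(1-D)$. By convexity,
$$\frac{\tilde a(b)}b\ge(1-\eta)\ell+\eta h(x)=\ell\Big(1+\frac{\eta D}{1-D}\Big)\ge\frac{\ell}{1-\eta D}.$$
If $\theta=D$, this gives $t/p\le\tilde a(b)/b$. If $\theta=\rho$, then $t/p\le(1+\rho)\ell\le(1+\rho)\tilde a(b)/b$. In both cases
$$\frac tp\le(1+\rho)^2\,\frac{a(b)}b<\frac{1+\delta}{\kappa(\pi,\gamma)}\le\frac1{\kappa(\pi,(1+\delta)\gamma)} .$$
Lemma 3.1 a) gives $\Pi(\mathcal T,\pi,(1+\delta)\gamma)\ge p$, and Lemma 3.2 completes the proof. ∎

### 3.4 Performance Comparisons

**Proof of Theorem 2.1:** Let $L=\log(1/\delta)$. Theorem 3.4 with $\eta=1/L$ gives $\Lambda\le\sigma L+\log L+O(1)$.

For the lower bound we may assume that $\delta$ is small, by enlarging $C$. Take the largest $n$ permitted in Theorem 3.3. Then $n\log r=L-O(\log L)$, so
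$$\Lambda\ge 1/c_n=n/M-O(1)=\sigma L-O(\log L).$$
When $\delta=0$ every $n$ is permitted. The loss in dimension $d$ is then at least $d/M-O(\log d)$, which is unbounded. ∎

## 4 Distributed Detection without $p$ Values

We now let the sensors use a different test at each BH level. Let $\phi_1,\dots,\phi_m$ be tests, not necessarily nested, such that $\phi_k$ has level at most $\gamma k/m$. Let $X_{s,k}$ indicate that $\phi_k$ fires at sensor $s$, and put $N_k=\sum_sX_{s,k}$. The obvious rule takes the largest $k$ with $N_k\ge k$ and declares the sensors with $X_{s,k}=1$. This rule does not control the FDR.

**Example:** Let $J=\lfloor\gamma^{-1/2}\rfloor$. Choose disjoint sets $D_1,\dots,D_J$ and $E_1,\dots,E_{J-1}$ with $G_0(D_k)=\gamma k/(2m)$ and $G_0(E_i)=\gamma/(2m)$. For $k\le J$ let $\phi_k$ be the indicator of $D_k\cup E_1\cup\dots\cup E_{k-1}$, and let $\phi_k=0$ otherwise. Take $J-1$ positive sensors, the $i$th being uniform on $E_i$.

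Exactly $k-1$ positive sensors fire at each level $k\le J$. So if any null sensor falls in some $D_k$, the rule makes declarations and has $V/R\ge1/J$. As $m\to\infty$, its FDR is at least $(1-e^{-\gamma J(J+1)/4})/J-o(1)$. For small $\gamma$ this has order $\sqrt\gamma$. ∎

The remedy is to limit the influence of any one sensor on the choice of $k$. Randomization and leave-one-out arguments are used for related purposes in [4, 8]. Define
$$q_k(n)=\min\Big\{1,\ \frac1{k^2}\prod_{j=k}^{n}\frac jk\Big\},$$
where an empty product equals $1$.

**Distributed Algorithm:** Start with $k=m$.

1. Each sensor runs $\phi_k$, and the network computes the count $N_k$.
2. Using a fresh public coin, stop with probability $q_k(N_k)$. Otherwise decrease $k$ by one and return to step 1.
3. On stopping, declare the sensors with $X_{s,k}=1$ if $N_k\ge k$. Declare none if $N_k<k$.

The algorithm terminates because $q_1=1$. It uses only counts, but we make no claim that its message cost scales as in [5].

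**Theorem 4.1** *Suppose that for each null sensor $s$ the vector $(X_{s,k})_k$ is independent of the outcomes at all other sensors, and that $E\{X_{s,k}\}\le\gamma k/m$ for every $k$. Then $FDR\le\gamma m_0/m$.*

*Moreover, conditionally on the test outcomes, if $N_k\ge k+2\sqrt{k\log_2k}$ for some $k\ge16$, then with probability at least $1-1/k$ the algorithm stops at a level $j\ge k$ with $N_j\ge j$.*

Proof: The function $q_k$ is nondecreasing, and $q_k(n)/n\le q_k(n-1)/k$ for $n\ge k$. Put $N_k^{-s}=N_k-X_{s,k}$. The contribution of a null sensor $s$ to the FDR is
$$\begin{aligned}
&\sum_kE\Big\{X_{s,k}\,I_{\{N_k\ge k\}}\frac{q_k(N_k)}{N_k}\prod_{j>k}\big(1-q_j(N_j)\big)\Big\}\\
&\qquad\le\sum_k\frac{E\{X_{s,k}\}}{k}\,E\Big\{q_k(N_k^{-s})\prod_{j>k}\big(1-q_j(N_j^{-s})\big)\Big\}\le\frac\gamma m .
\end{aligned}$$
The last step holds because the quantities in the final braces are the stopping probabilities of the algorithm run without sensor $s$, and so sum to one. Summing over null sensors proves the first claim.

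For the second claim let $l=\lceil2\sqrt{k\log_2k}\rceil\le k$. Since $1+x\ge2^x$ on $[0,1]$, we have $\prod_{i=0}^l(1+i/k)\ge2^{l^2/(2k)}\ge k^2$. Thus $q_k(N_k)=1$, and the algorithm stops at some $j\ge k$. The probability of stopping at a level $j>k$ with $N_j<j$ is at most $\sum_{j>k}j^{-2}\le1/k$. ∎

The FDR bound uses only the levels of the tests. It therefore also holds for an uncertain null distribution, provided each test is valid over the null class.

**Theorem 4.2** *In the model of Section 2, let $\phi_k$ have level exactly $\gamma k/m$ and the largest power at that level. Fix $\pi$ and write $\kappa=\kappa(\pi,\gamma)$. Whenever $a(b)<b/\kappa$, the algorithm satisfies*
$$\liminf_{m\to\infty}\ \inf_{G_{1s}\in\mathcal G_1}E\{S\}/m_1\ge b .$$
*In particular, the left side is at least $\Pi^*(\pi,\gamma)$ for all $\pi$ with at most one exception.*

Proof: Choose $t$ with $a(b)<t<b/\kappa$ and put $k_0=\lfloor mt/\gamma\rfloor$. Since $\kappa>1/\gamma$, we have $k_0\le m$. For large $m$, every $\phi_k$ with $k\ge k_0$ has power at least $b$. By Hoeffding's inequality and a union bound, the following hold with probability tending to one, uniformly in the $G_{1s}$:

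- at every level $k\ge k_0$, at least $m_1b-o(m)$ positive sensors fire;
- at level $k_0$, at least $m_0t-o(m)$ null sensors fire.

Since $(1-\pi)t+\pi b>t/\gamma$, the excess $N_{k_0}-k_0$ is then of order $m$. The second part of Theorem 4.1 gives the first claim.

Now let $a'(0)$ be the right derivative of $a$ at zero. If $a'(0)>1/\kappa$, then $b^*(\kappa)=0$. If $a'(0)<1/\kappa$, convexity gives $a(b)<b/\kappa$ for all $0<b<b^*(\kappa)$. In both cases Lemma 3.2 gives the second claim. The equality $a'(0)=1/\kappa(\pi,\gamma)$ holds for at most one $\pi$. ∎

In the models of Theorem 3.3, this algorithm at level $\gamma$ therefore outperforms each fixed transformation followed by BH at level $(1+\delta)\gamma$ by a factor of at least $1/c_n$ at some density.

## 5 Appendix

**Proof of Lemma 3.1** a) By Chebyshev's inequality, uniformly in the $G_{1s}$, at least $m_1p-o_P(m)$ positive sensors and $m_0t-o_P(m)$ null sensors have $\mathcal T\le t$. The condition $p>\kappa t$ says that $(1-\pi)t+\pi p>t/\gamma$. So with probability tending to one, more than $mt/\gamma$ of the $p$ values are at most $t$, and BH declares all of them.

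b), c) BH is the threshold strategy with $\tau=\gamma R/m$. For any threshold $\tau\in[0,1]$, the Glivenko–Cantelli theorem gives
$$V/m=(1-\pi)\tau+o_P(1),\qquad S/m_1=F_G(\tau)+o_P(1).$$
For BH, the identity $V+S=m\tau/\gamma$ yields $F_G(\tau)\ge\kappa\tau-o_P(1)$. In case c), the inequality $(1-\gamma)V\le\gamma S+o_P(m)$ yields the same with $\tilde\kappa$ in place of $\kappa$. By continuity and compactness, $\max\{F_G(t):F_G(t)\ge\kappa t-\xi\}$ decreases to $\Psi(F_G,\kappa)$ as $\xi\downarrow0$. Both bounds on $\limsup E\{S\}/m_1$ follow.

Finally, let $G$ be a finite mixture of members of $\mathcal G_1$. Assign these members to the positive sensors independently, with the mixture weights. The average of $E\{S\}$ over assignments equals its value under $G$, so the infimum over assignments is no larger. ∎

**Proof of Lemma 3.2** Suppose $\Pi(\mathcal T,\pi,\gamma)>p>b^*(\kappa)$, and put $t_0=p/\kappa$. By Lemma 3.1 b), each $G$ in the convex hull of $\mathcal G_1$ has a point $t$ with $F_G(t)\ge\max\{p,\kappa t\}$. Replacing $t$ by $\max\{t,t_0\}$ gives a point of $[t_0,1]$ at which $F_G(t)\ge\kappa t$.

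Fix $\xi>0$ and a grid $t_0<\dots<t_N=1$ with successive ratios at most $1+\xi$. Rounding $t$ up to the grid shows that the vector
$$\big(F_G(t_i)-\kappa t_i/(1+\xi)\big)_{i=0}^N$$
has a nonnegative coordinate. As $G$ varies, these vectors form a convex set disjoint from the open negative orthant. By separation, some probability vector has a nonnegative inner product with all of them.

Consider the test that draws $i$ from this probability vector and fires if $\mathcal T\le t_i$. It has some level $u\ge t_0$ and power at least $\kappa u/(1+\xi)$. Multiplying the test by $t_0/u$ shows that $a(p/(1+\xi))\le p/\kappa$. Letting $\xi\downarrow0$ gives $a(p)\le p/\kappa$, which contradicts $p>b^*(\kappa)$. ∎

**Proof of Theorem 3.3**

*The model.* In this proof put $\eta=1/n$ and $\epsilon=\eta r^{-d}$. For a large constant $K\ge6$ and $1\le i\le d$, let
$$b_i=\tfrac12r^{i-d},\qquad a_i=\frac{(1+\epsilon i)b_i}{K},\qquad \theta_i=1+\epsilon(i+\eta)\in[1,2].$$
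Note that $\sum_ib_i<1$, and put $\alpha=\sum_ia_i$. For $1\le j\le d$ define $\pi_j$ and $\kappa_j$ by
$$\kappa(\pi_j,\gamma)=\frac K{1+\epsilon(j+\eta/2)},\qquad \kappa_j=\frac{K}{(1-\alpha)\theta_j}.$$
Then $b_j>\kappa(\pi_j,\gamma)\,a_j$. Using the $j$th coordinate as the transformation in Lemma 3.1 a), we see that part a) holds for each pair $(\pi_j,b_j)$.

Since $r^d<64n^2r^n$, the assumption on $\delta$ gives $\delta<\epsilon\eta/8$. Hence
$$\omega:=\frac{\gamma'(1-\gamma)}{\gamma(1-\gamma')}=1+\frac\delta{1-\gamma'}<1+\frac{\epsilon\eta}4\le\frac{\theta_j}{1+\epsilon(j+\eta/2)} .$$
As $K\to\infty$ we have $\pi_j\to0$, $\alpha\to0$ and $\tilde\kappa(\pi_j,\gamma')/\kappa(\pi_j,\gamma)\to1/\omega$. We may therefore fix $K$ so that $\pi_j\in(0,1)$ and $\tilde\kappa(\pi_j,\gamma')\ge\kappa_j$ for all $j$.

The function $\Psi$ is nonincreasing in its second argument. By Lemma 3.1 b) and c), it now suffices to derive a contradiction from the assumption
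$$\Psi(F_G,\kappa_j)\ge c_nb_j\qquad\text{for all }j\text{ and all }G\in\mathcal G_1. \tag{2}$$

*Cells.* For $A\subseteq\{1,\dots,d\}$ let $C_A=\{y:y_i\le a_i\text{ exactly when }i\in A\}$. Put $w_A(t)=\Pr_{G_0}\{\mathcal T\le t\mid C_A\}$, and write $w_i$ for $w_{\{i\}}$. These functions are nondecreasing. Since $\mathcal T$ is uniform under $G_0$,
$$t\ge(1-\alpha)\Big(w_\emptyset(t)+\sum_ia_iw_i(t)\Big). \tag{3}$$
If a probability vector $(g_A)$ satisfies $\sum_{A\ni i}g_A=b_i$ for all $i$, then $G=\sum_Ag_AG_0(\cdot\mid C_A)$ belongs to $\mathcal G_1$, and $F_G=\sum_Ag_Aw_A$.

*Disjoint modalities.* First take $g_{\{i\}}=b_i$ and put the remaining mass on $\emptyset$. The resulting distribution function satisfies $F\le w_\emptyset+\sum_ib_iw_i$. By (3) and $K/\theta_j\ge3$,
$$F(t)-\kappa_jt\le\frac\epsilon{\theta_j}\sum_i(j+\eta-i)\,b_iw_i(t)-2w_\emptyset(t). \tag{4}$$
By (2), for each $j\le n$ there is $t_j$ with $F(t_j)\ge\max\{c_nb_j,\kappa_jt_j\}$. At $t_j$ the right side of (4) is nonnegative, so $w_\emptyset(t_j)\le\sum_i(j+\eta-i)b_iw_i(t_j)$. Therefore
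$$c_nb_j\le F(t_j)\le\sum_i(1+j+\eta-i)\,b_iw_i(t_j)\le b_j\sum_{i\le j+1}f(j-i)\,w_i(t_j), \tag{5}$$
where $f(u)=(1+u+\eta)r^{-u}$. The terms dropped in the last step are nonpositive. The function $f$ is positive for $u\ge-1$, and
$$\sum_{u\ge-1}f(u)=M+\frac{\eta r^2}{r-1}\le M+6\eta<6 .$$

Let $\bar t=\max_{j\le n}t_j$. Divide (5) by $b_j$, use $w_i(t_j)\le w_i(\bar t)$, and sum over $j\le n$. This gives $nc_n\le(M+6\eta)\sum_{i\le n+1}w_i(\bar t)$. Using $w_i\le1$ in (5) also bounds each $F(t_j)$. We obtain
$$\sum_{i\le n+1}w_i(\bar t)\ge1+\eta,\qquad F(\bar t)\le6b_n. \tag{6}$$

*A small overlap.* Now remove mass $b_1$ from each of $\{1\},\dots,\{n+1\}$. Put mass $b_1$ on the set $\{1,\dots,n+1\}$, and add $nb_1$ to $\emptyset$. The marginals are unchanged, so the new distribution also belongs to $\mathcal G_1$. Its distribution function $\hat F$ satisfies
$$\hat F\le F+b_1\Big(1-\sum_{i\le n+1}w_i\Big)+nb_1w_\emptyset ,$$
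and $nb_1\le b_n\le1$. For $t\ge\bar t$, inequality (4) with $j=d$ and the first part of (6) give
$$\hat F(t)-\kappa_dt\le\epsilon Mb_d-\eta b_1=\tfrac12\eta r^{-d}(M-r)<0 .$$
So every $t$ with $\hat F(t)\ge\kappa_dt$ lies below $\bar t$. By (6) and $r^{d-n}\ge9n$,
$$\Psi(\hat F,\kappa_d)\le\hat F(\bar t)\le7b_n\le\frac{7b_d}{9n}<c_nb_d .$$
This contradicts (2). ∎

**Proof of Lemma 3.5** We use induction on $N$. Each summand is at most $1$, which settles $N\le2$.

Let $N\ge3$. If some $\nu_i$ is zero, delete $\lambda_i$. When $i=1$ this replaces $A$ by $Q(\lambda_2)\ge A$, and when $i=N$ it replaces $Q(\lambda_N)$ by the smaller $Q(\lambda_{N-1})$. In every case the left side is unchanged and the right side does not increase, so the induction hypothesis applies. We may thus assume that all $\nu_i>0$.

Put $B_i=B+\sum_{l\le i}\nu_l$. The ratio $(\mu-\lambda_i)/Q(\mu)$ is monotone on each linear piece of $Q$. Its supremum is therefore attained at a point $\lambda_{k(i)}$ with $k(i)>i$, or equals its limit $1/B_N$ at infinity. In the latter case we write $k(i)=\infty$.

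*Case 1: $k(j-1)\ne j$ for some $2\le j\le N-1$.* Add to $Q$ a multiple $z$ of the tent function that is supported on $[\lambda_{j-1},\lambda_{j+1}]$ and equals $1$ at $\lambda_j$. This changes $\nu_{j-1},\nu_j,\nu_{j+1}$ affinely in $z$. It leaves unchanged $A$, $B$, $B_N$, the other masses, and every $Q(\lambda_k)$ with $k\ne j$. The values of $z$ for which all masses remain nonnegative form a compact interval around $0$. At each endpoint some mass vanishes.

Keep the indices $k(i)$ fixed and regard
$$J(z)=\sum_i\frac{\nu_i\,(\lambda_{k(i)}-\lambda_i)}{Q(\lambda_{k(i)})}$$
as a function of $z$, reading a term with $k(i)=\infty$ as $\nu_i/B_N$. The terms $i=j-1,j,j+1$ have $k(i)\ne j$, so they are affine in $z$. Every other term is either constant or a positive constant divided by $Q(\lambda_j)+z\ge A$. Hence $J$ is convex, and $J(0)\le J(z)$ at one of the endpoints.

Now $J(0)$ is the left side of the lemma, while $J(z)$ is at most the left side for the modified function. That function has a zero mass and the same right side, so the case already treated applies.

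*Case 2: $k(i)=i+1$ for all $i\le N-2$.* Since $Q(\lambda_{i+1})-Q(\lambda_i)=B_i(\lambda_{i+1}-\lambda_i)$, the $i$th summand for $i\le N-2$ equals
$$\Big(1-\frac{B_{i-1}}{B_i}\Big)\Big(1-\frac{Q(\lambda_i)}{Q(\lambda_{i+1})}\Big)=(1-e^{-x_i})(1-e^{-y_i}),$$
where $x_i=\log(B_i/B_{i-1})$ and $y_i=\log(Q(\lambda_{i+1})/Q(\lambda_i))$. By the arithmetic–geometric mean inequality and the definition of $\sigma$,
$$(1-e^{-x_i})(1-e^{-y_i})\le\big(1-e^{-(x_i+y_i)/2}\big)^2\le\frac\sigma2(x_i+y_i).$$
These bounds telescope, and the last two summands contribute at most $2$. ∎

**Proof of Lemma 3.6** Write $\theta=\theta(x)$, $\lambda=h(x)$ and $y=2\theta x$. By (1), the integral of $1/v(h(u))$ over $[\eta\theta x,\min\{x,y\}]$ is at most $\log(2/\eta)$. It remains to show that, if $y<x$,
$$\int_y^x\frac{du}{v(h(u))}\le3+\sigma\log(1/\rho). \tag{7}$$

Let $Q(\mu)=\int_0^x(\mu-h(u))_+\,du\le\Phi(\mu)$. Then
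$$y(\lambda-h(y))\le Q(\lambda)=D(x)\lambda x\le\lambda y/2,$$
so $h(y)\ge\lambda/2$. Thus $h$ takes finitely many values $\lambda_0<\dots<\lambda_N=\lambda$ on $[y,x]$, with $\lambda_0\ge\lambda/2$. Let $\nu_i$ be the length of the part of $[y,x]$ on which $h=\lambda_i$.

The left side of (7) equals $\sum_{i=0}^N\nu_i/v(\lambda_i)$. By (1), the term $i=0$ is at most $1$, which settles the case $N=0$. For $i\ge1$,
$$\frac{\nu_i}{v(\lambda_i)}\le\sup_{\mu>\lambda_i}\frac{\nu_i(\mu-\lambda_i)}{Q(\mu)} .$$
On $[\lambda_1,\infty)$ the function $Q$ has the form required in Lemma 3.5, with
$$A=Q(\lambda_1)\ge y(\lambda_1-\lambda_0)\ge\rho\lambda y/2,\qquad B=y+\nu_0\ge2\rho x,\qquad B+\sum_{i\ge1}\nu_i=x .$$
Since $Q(\lambda_N)\le\lambda y/2$, both ratios in that lemma are at most $1/\rho$. The terms $i\ge1$ therefore sum to at most $2+\sigma\log(1/\rho)$, which proves (7). ∎
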